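# Derivative-Free Optimization under the Kurdyka–Łojasiewicz Property without Lipschitz Continuity of Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh, Mordukhovich, and Tran proved that two finite-difference methods converge under the Kurdyka–Łojasiewicz (KL) property, provided that the gradient is globally Lipschitz, or is locally Lipschitz and the iterates are bounded. We remove these assumptions. A deterministic finite-difference method with a trapping safeguard is shown to converge, along a path of finite length, for every locally Lipschitz function that has the KL property at one accumulation point of the iterates. The function need not be differentiable. For KL exponent $q$, the method attains accuracy $\varepsilon$ after $\widetilde{\mathcal O}(\varepsilon^{-q(n-1)})$ evaluations. This exponent is optimal, even for $\mathcal C^1$ functions and randomized algorithms. If the gradient is Hölder continuous near the limit, the same method has rates with dimension-free exponents, which include the known rates for Lipschitz gradients. Finally, we show that the original backtracking method can fail to converge on a $\mathcal C^1$ function satisfying the Polyak–Łojasiewicz inequality, and we determine its Hölder threshold for convergence.

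## 1 Introduction

We consider the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in\mathbb R^n, \tag{1.1}$$

where $n\ge2$, the function $f$ is locally Lipschitz continuous, and an algorithm has access only to exact values of $f$. Our interest is in the convergence of the *whole sequence* of iterates when stationary points may be nonisolated.

For finite-difference methods, such a theory was developed by Khanh, Mordukhovich, and Tran [10]. Their main results, [10, Theorems 4.3, 5.4, and 5.5], give stationarity of accumulation points, convergence under the KL property, and rates depending on the KL exponent. The KL results cover a constant stepsize method when $\nabla f$ is globally Lipschitz. They also cover a backtracking method, called DFB, when $\nabla f$ is locally Lipschitz and the iterates are bounded. Local Lipschitz continuity of $\nabla f$ is regarded in [10] as the limit of the approach, since the linear error bound for finite differences fails without it.

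The later paper [11] adds noise within the same smoothness classes, and the proximal finite-difference method of Lapucci et al. [13] also assumes a Lipschitz gradient. Wang and Feng [17] study stochastic zeroth-order descent for Łojasiewicz functions. Under weaker regularity, there are complexity bounds for Hölder gradients [15] and for Goldstein stationarity [6]. Direct search produces subsequences that converge to Clarke stationary points [3] or, with a covering step, to local minimizers [5]. We know of no derivative-free method whose iterates have been shown to have finite length on all $\mathcal C^1$ functions with the KL property.

The exact gradient method with Armijo stepsizes has this property as soon as its iterates accumulate [1]. The obstacle in the derivative-free setting is that the KL inequality bounds $\|\nabla f(x)\|$ from below, whereas finitely many values of a $\mathcal C^1$ function say nothing about $\nabla f(x)$.

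We overcome this obstacle by a *Derivative-Free method with Trapping* (DFT). It takes finite-difference steps and occasionally locates a point *near which* a small subgradient must exist. It uses neither Lipschitz constants nor KL data. The results are as follows.

- **Convergence (Theorem 4.2).** For locally Lipschitz $f$, all accumulation points are stationary in the sense of the limiting subdifferential. The KL property at one of them implies finite length and convergence. Neither smoothness nor boundedness of the iterates is assumed. The first $k$ iterations then use at most $(n+2)k+\mathcal O(1)$ evaluations.
- **Optimal rates (Theorems 4.2 and 6.2).** With KL exponent $q$, the values converge at the rate $k^{-1/(q(n-1))}$ up to logarithms. No algorithm using function values has a better worst-case exponent.
- **Adaptation to smoothness (Theorem 5.1).** If $\nabla f$ is Hölder continuous near the limit, the rate exponents do not depend on $n$. For Lipschitz gradients, all the rates in [10, Theorems 4.3 and 5.5] are recovered, and the sublinear rate for the values is improved.
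- **Limits of DFB (Theorems 7.1 and 7.2).** For $p$-Hölder gradients, DFB converges if $q<p$ or $p=1$, without a boundedness assumption. If $q=p<1$, its iterates can accumulate at every point of a circle.

Several tools come from earlier work. The trapping procedure is the parallel trap of Hollender and Zampetakis [9], which builds on Vavasis [16] and Bubeck and Mikulincer [7]. Those works assume a Lipschitz gradient. We keep the geometry and the invariant of [9] and change the grids to handle nonsmooth functions with unknown Lipschitz constants. The lower bound uses the hidden channel idea of Kornowski and Shamir [12], here in a $\mathcal C^1$ form that respects the KL inequality and gives the sharp exponent. The planar function in Section 7 is a variant of the "Mexican hat" in [1].

Section 2 collects preliminaries, and Section 3 studies finite differences and trapping. Section 4 contains the method and the main theorem. Section 5 treats Hölder gradients, Section 6 proves the lower bound, and Section 7 deals with DFB. Section 8 discusses limitations and open questions.

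## 2 Preliminaries

The norm is Euclidean, $\mathbb B(x,r)$ is the closed ball, $e_1,\dots,e_n$ is the standard basis, and $s_+:=\max\{s,0\}$. The letters $c,C$ denote positive constants that may change from line to line. Linear convergence means R-linear convergence.

Let $\partial f$ be the limiting (Mordukhovich) subdifferential, and put $|\partial f|(x):=\operatorname{dist}(0,\partial f(x))$. A point $x$ is *stationary* if $0\in\partial f(x)$. We use three standard facts about locally Lipschitz functions [14, Chapters 8 and 10]. The graph of $\partial f$ is closed. If $f$ is $\mathcal C^1$ around $x$, then $\partial f(x)=\{\nabla f(x)\}$. Finally, the Fermat and sum rules give

$$w\text{ is a local minimizer of }f+\varepsilon\|\cdot-y\|\quad\Longrightarrow\quad|\partial f|(w)\le\varepsilon. \tag{2.1}$$

**Definition 2.1.** The function $f$ has the *KL property* at $\bar x$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$, and a nondecreasing $\psi:(0,\eta)\to(0,\infty)$ with integrable reciprocal such that

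$$|\partial f|(x)\ge\psi\big(f(x)-f(\bar x)\big)\quad\text{whenever }x\in U\text{ and }0<f(x)-f(\bar x)<\eta.$$

It has *KL exponent* $q\in(0,1)$ at $\bar x$ if one can take $\psi(t)=Mt^q$ with $M>0$.

For $\mathcal C^1$ functions this is the definition used in [10]. It holds at every point for locally Lipschitz functions definable in an o-minimal structure [2, 4]. Writing $\varphi(t):=\int_0^t ds/\psi(s)$, we have by monotonicity of $\psi$ that

$$\frac{t-t'}{\psi(t)}\le\varphi(t)-\varphi(t')\quad\text{for }0\le t'\le t<\eta,\ t>0. \tag{2.2}$$

The next lemma is the usual capture argument; compare [1, 2].

**Lemma 2.2.** *Let $f$ be continuous, let $\{f(x^k)\}$ be nonincreasing, and let $\bar x$ be an accumulation point of $\{x^k\}$. Put $\Delta_k:=f(x^k)-f(\bar x)$. Suppose that there are $r>0$, a continuous nondecreasing function $\Phi$ on $[0,\eta)$ with $\Phi(0)=0$, and a summable sequence $b_k\ge0$ such that*

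$$\|x^{k+1}-x^k\|\le\Phi(\Delta_k)-\Phi(\Delta_{k+1})+b_k$$

*for all large $k$ with $x^k\in\mathbb B(\bar x,r)$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to\bar x$.*

**Proof.** Since $\Delta_k\downarrow0$, there are arbitrarily large $K$ with $\|x^K-\bar x\|+\Phi(\Delta_K)+\sum_{k\ge K}b_k<r$. By induction and telescoping, all $x^k$ with $k\ge K$ lie in $\mathbb B(\bar x,r)$, and their path has length at most $r$. Hence the sequence converges, and its limit is $\bar x$. ∎

## 3 Approximations of Gradients and of Stationary Points

Throughout the paper, $\mathcal G$ is either the forward or the central finite difference:

$$\mathcal G(x,\delta)=\sum_{i=1}^n\frac{f(x+\delta e_i)-f(x)}{\delta}\,e_i\qquad\text{or}\qquad\mathcal G(x,\delta)=\sum_{i=1}^n\frac{f(x+\delta e_i)-f(x-\delta e_i)}{2\delta}\,e_i.$$

For $p\in(0,1]$, we call $\nabla f$ *$p$-Hölder with constant $H$* on a set if $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^p$ there.

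**Lemma 3.1.** *Let $f$ be $\mathcal C^1$ around the sets mentioned below, and let $\beta\in(0,1/2)$.*

**(i)** *If $\|\nabla f(y)-\nabla f(x)\|\le E$ for all $y\in\mathbb B(x,\delta)$, then $\|\mathcal G(x,\delta)-\nabla f(x)\|\le\sqrt n\,E$.*

**(ii)** *Let $\nabla f$ be $p$-Hölder with constant $H$ on the segment $[x,x-tg]$, where $t>0$. If $\|g-\nabla f(x)\|\le\|g\|/2$ and $Ht^p\le(\frac12-\beta)\|g\|^{1-p}$, then*

$$f(x-tg)\le f(x)-\beta t\|g\|^2. \tag{3.1}$$

**Proof.** For (i), apply the mean value theorem to each component. In (ii) we have $\langle\nabla f(x),g\rangle\ge\|g\|^2/2$, so $f(x-tg)-f(x)\le-\frac t2\|g\|^2+Ht^{1+p}\|g\|^{1+p}$. ∎

We turn to trapping. Fix $R>0$ and define, for integers $j\ge1$,

$$\alpha_j:=2^{-j},\quad L_j:=nj^2,\quad I_j:=3n^2j^32^j,\quad N_j:=2L_jI_j^{\,n-1},\quad\rho_j:=2\sqrt n\,R\,(2/3)^{j^2}.$$

> **Algorithm 1 (trapping procedure $\mathcal T_j$).**
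>
> **Step 0** (initialization). Given $x$ and $f(x)$, set $y^0:=x$ and $Q_0:=x+[-R,R]^n$. Put $\varepsilon_l:=\alpha_j\big(1+(l-1)/L_j\big)$. Perform Steps 1–3 for $l=1,\dots,L_j$, and return $\mathcal T_j(x):=y^{L_j}$.
>
> **Step 1** (grid). Take $i\in\{1,\dots,n\}$ with $i\equiv l\pmod n$. Two cross-sections orthogonal to $e_i$ divide $Q_{l-1}$ into three congruent boxes. Split each cross-section into $I_j^{\,n-1}$ cells by dividing its edges into $I_j$ equal parts. Let $P_l$ be the set of centers of all these cells.
>
> **Step 2** (move). Let $S_l:=\{z\in P_l: f(z)\le f(y^{l-1})-\varepsilon_l\|z-y^{l-1}\|\}$. Choose $y^l$ to minimize $f$ over $S_l\cup\{y^{l-1}\}$.
>
> **Step 3** (cut). Obtain the closed box $Q_l$ by removing from $Q_{l-1}$ the outer third that is farther from $y^l$.

Ties are broken by any fixed rule. One call uses at most $N_j$ evaluations.

**Proposition 3.2.** *The point $y:=\mathcal T_j(x)$ has the following properties.*

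**(i)** *$f(y)\le f(x)-\alpha_j\|y-x\|$.*

**(ii)** *If $\|y-x\|\le R/2$ and $f$ is Lipschitz on $Q_0$ with a constant $\Lambda<j-1$, then there is $w\in Q_0$ with $\|w-y\|\le\rho_j$ and $|\partial f|(w)\le2\alpha_j$.*

**Proof.** Step 2 gives

$$f(y^l)\le f(y^{l-1})-\varepsilon_l\|y^l-y^{l-1}\|. \tag{3.2}$$

Summation yields (i), since $\varepsilon_l\ge\alpha_j$. By (3.2) and the triangle inequality, we also have for every $z$ that

$$f(z)+\varepsilon_l\|z-y^{l-1}\|>f(y^{l-1})\quad\Longrightarrow\quad f(z)+\varepsilon_l\|z-y^l\|>f(y^l). \tag{3.3}$$

To prove (ii), we show by induction on $l$ that

$$f(z)+\varepsilon_{l+1}\|z-y^l\|>f(y^l)\quad\text{for all }z\in\operatorname{bd}Q_l\setminus\operatorname{bd}Q_0. \tag{3.4}$$

There is nothing to prove for $l=0$. Let $l\ge1$. If $z$ also belongs to $\operatorname{bd}Q_{l-1}$, then (3.4) follows from the induction hypothesis and (3.3). Otherwise $z$ lies on the face created in Step 3.

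Let $s$ be the length of $Q_{l-1}$ in the direction $e_i$. Since the coordinates are treated cyclically, $s$ is the length of a longest edge. Step 3 ensures that $y^l\in Q_l$ and $\|z-y^l\|\ge s/6$. Thus there is $z'\in P_l$ with

$$\|z-z'\|\le\frac{\sqrt n\,s}{2I_j}\le\frac{3\sqrt n}{I_j}\|z-y^l\|\le\frac{\alpha_j}{jL_j}\|z-y^l\|.$$

The function $F:=f+\varepsilon_l\|\cdot-y^l\|$ satisfies $F(z')\ge f(y^l)$. This follows from the choice of $y^l$ if $z'\in S_l$, and from (3.3) otherwise. Moreover, $F$ is Lipschitz on $Q_0$ with constant $\Lambda+1<j$. Therefore

$$F(z)>f(y^l)-\frac{\alpha_j}{L_j}\|z-y^l\|,$$

which is (3.4).

The final box $Q$ is a cube of diameter $\rho_j$ that contains $y$. As $j\ge2$, its edge length is at most $2R(2/3)^4<R/2$. Hence $Q$ does not meet $\operatorname{bd}Q_0$. By (3.4) with $l=L_j$, the function $f+2\alpha_j\|\cdot-y\|$ is larger on $\operatorname{bd}Q$ than at $y$. It therefore attains its minimum over $Q$ at an interior point $w$, and (2.1) applies. ∎

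## 4 A General Derivative-Free Method for Locally Lipschitz Functions

Put $K_0:=0$ and $K_j:=N_1+\dots+N_j$. The iterations $k$ with $K_{j-1}<k\le K_j$ form the $j$th *epoch*. Since $N_{j+1}\ge2N_j$, we have

$$2^j\le K_j\le2N_j=\mathcal O\big(j^{3n-1}2^{j(n-1)}\big). \tag{4.1}$$

> **Algorithm 2 (DFT).**
>
> **Step 0** (initialization). Choose $x^1\in\mathbb R^n$, $\theta\in(0,1)$, $\beta\in(0,1/2)$, and $\bar\tau,b,R>0$. Set $t_1:=\bar\tau$, $\ell:=0$, and $k:=j:=1$.
>
> **Step 1** (finite difference). Set $g^k:=\mathcal G(x^k,\theta^k)$.
>
> **Step 2** (trial step). Call the iteration *successful* if
> $$f(x^k-t_kg^k)\le f(x^k)-\beta t_k\|g^k\|^2\quad\text{and}\quad\ell+t_k\|g^k\|\le b/j^2. \tag{4.2}$$
> In that case set $u^k:=x^k-t_kg^k$, increase $\ell$ by $t_k\|g^k\|$, and set $t_{k+1}:=\min\{2t_k,\bar\tau\}$. Otherwise set $u^k:=x^k$ and $t_{k+1}:=t_k/2$.
>
> **Step 3** (safeguard). If $k<K_j$, set $x^{k+1}:=u^k$. If $k=K_j$, apply $\mathcal T_j$ repeatedly, starting from $u^k$, until a call moves its input by at most $R/2$. Then let $x^{k+1}$ be the output of that call, increase $j$ by $1$, and reset $\ell:=0$.
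>
> **Step 4.** Increase $k$ by $1$ and return to Step 1.

**Remark 4.1.** **(i)** Each call that does not end the loop in Step 3 decreases $f$ by at least $\alpha_jR/2$. An infinite loop therefore produces points along which $f\to-\infty$. We leave this case aside and assume that the sequence $\{x^k\}$ is infinite, which is automatic if $\inf f>-\infty$.

**(ii)** The safeguard of epoch $j$ ends near a point with a subgradient of norm at most $2\alpha_j$. The next safeguard accepts only moves that decrease $f$ by at least $\alpha_j/2$ per unit length. These two facts replace the comparison of $g^k$ with $\nabla f(x^k)$ used in [10].

**(iii)** The second test in (4.2) limits the distance traveled along finite-difference directions, which may be unreliable. We show in Section 5 that this test is eventually inactive when $f$ has a KL exponent and a Hölder gradient.

We can now state the main result.

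**Theorem 4.2.** *Let $f$ be locally Lipschitz continuous, and let $\{x^k\}$ be generated by Algorithm 2.*

**(i)** *Every accumulation point of $\{x^k\}$ is stationary. If $f$ is $\mathcal C^1$ with a uniformly continuous gradient, then either $f(x^k)\to-\infty$ or $\nabla f(x^k)\to0$.*

**(ii)** *If $f$ has the KL property at an accumulation point $\bar x$, then*

$$\sum_{k=1}^\infty\|x^{k+1}-x^k\|<\infty\quad\text{and}\quad x^k\to\bar x.$$

*In this case the first $k$ iterations use at most $(n+2)k+\mathcal O(1)$ evaluations with forward differences, and at most $(2n+2)k+\mathcal O(1)$ with central differences.*

**(iii)** *If in addition $f$ has KL exponent $q\in(0,1)$ at $\bar x$, then*

$$f(x^k)-f(\bar x)=\mathcal O\bigg(\Big(\frac{(\log k)^{3n-1}}{k}\Big)^{\frac1{q(n-1)}}\bigg).$$

**Proof.** The sequence $\{f(x^k)\}$ is nonincreasing. Let $a^j:=x^{K_j+1}$ be the output of epoch $j$. The second test in (4.2) gives

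$$\|x^k-a^j\|\le b/(j+1)^2\quad\text{for }K_j<k\le K_{j+1}. \tag{4.3}$$

Let $\bar x$ be an accumulation point of $\{x^k\}$. By (4.3), it is also an accumulation point of $\{a^j\}$. Let $\Lambda$ be a Lipschitz constant of $f$ on $\mathbb B(\bar x,1+2\sqrt nR)$. If $a^j\in\mathbb B(\bar x,1)$, the larger ball contains the initial cube of the last call in epoch $j$. If also $j>\Lambda+1$, Proposition 3.2(ii) provides a point $w^j$ with

$$\|w^j-a^j\|\le\rho_j,\qquad|f(w^j)-f(a^j)|\le\Lambda\rho_j,\qquad|\partial f|(w^j)\le2\alpha_j. \tag{4.4}$$

**Claim 1.** *Assertion (i) holds.*

Along a subsequence we have $w^j\to\bar x$ and $|\partial f|(w^j)\to0$. Hence $0\in\partial f(\bar x)$.

Now suppose that $\nabla f$ is uniformly continuous and $\inf_kf(x^k)>-\infty$, with no assumption on accumulation points. There is $\Omega<\infty$ such that $\|\nabla f(z)-\nabla f(z')\|\le\Omega$ whenever $\|z-z'\|\le\sqrt nR$. Let $x$ be the input of the last call in epoch $j$. For every choice of signs, the grid $P_1$ of this call contains a point $z$ such that the coordinates of $z-x$ have these signs and have absolute values at least $R/3$. Choosing signs opposite to those of $\nabla f(x)$ gives

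$$f(z)\le f(x)-\tfrac R3\|\nabla f(x)\|+\sqrt nR\,\Omega.$$

On the other hand, $f(z)\ge f(a^j)$ if $z\in S_1$, and $f(z)>f(x)-\sqrt nR$ otherwise. Since $f(x)\le f(x^1)$, the norm $\|\nabla f(x)\|$ is bounded independently of $j$. The same is then true of the Lipschitz constant of $f$ on $x+[-R,R]^n$. Proposition 3.2(ii) therefore applies for all large $j$ and gives points $w^j\in\mathbb B(a^j,\rho_j)$ with $\nabla f(w^j)\to0$. By (4.3) and uniform continuity, $\nabla f(x^k)\to0$.

**Claim 2.** *Assertion (ii) holds.*

Put $E_j:=f(a^j)-f(\bar x)$ and $D_j:=(E_j-E_{j+1})/\alpha_{j+1}$. Then $E_j\downarrow0$. Proposition 3.2(i) and (4.2) give

$$\|a^{j+1}-a^j\|\le\sum_{K_j<k\le K_{j+1}}\|x^{k+1}-x^k\|\le\frac b{(j+1)^2}+D_j. \tag{4.5}$$

Choose $r\in(0,1)$ with $\mathbb B(\bar x,2r)\subset U$. Let $j$ be large with $a^j\in\mathbb B(\bar x,r)$, so that $w^j\in U$. If $E_j>2\Lambda\rho_j$, then $E_j/2\le f(w^j)-f(\bar x)<\eta$ by (4.4), and the KL inequality applies at $w^j$. Consequently,

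$$\text{either}\quad E_j\le2\Lambda\rho_j\quad\text{or}\quad\psi(E_j/2)\le2\alpha_j=4\alpha_{j+1}. \tag{4.6}$$

In the first case $D_j\le2\Lambda\rho_j/\alpha_{j+1}$. In the second case $D_j\le4(E_j-E_{j+1})/\psi(E_j/2)$. By (2.2), in both cases

$$D_j\le8\big(\varphi(E_j/2)-\varphi(E_{j+1}/2)\big)+2\Lambda\rho_j/\alpha_{j+1}. \tag{4.7}$$

The numbers $\rho_j/\alpha_{j+1}$ are summable. Lemma 2.2, applied to $\{a^j\}$, thus shows that $a^j\to\bar x$. Hence (4.6) and (4.7) hold for all large $j$, and $\sum_jD_j<\infty$. By (4.5), the sequence $\{x^k\}$ has finite length and converges to $\bar x$.

By Remark 4.1(i), epoch $j+1$ makes at most $1+2D_j/R$ calls. Since $D_j\to0$, all but finitely many epochs make exactly one call. Such a call uses at most as many evaluations as the epoch has iterations. Steps 1 and 2 use $n+1$ evaluations per iteration with forward differences and $2n+1$ with central differences. This gives the stated counts.

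**Claim 3.** *Assertion (iii) holds.*

For $\psi(t)=Mt^q$, the alternative (4.6) gives

$$E_j\le\max\big\{2\Lambda\rho_j,\ 2(2\alpha_j/M)^{1/q}\big\}=\mathcal O\big(\alpha_j^{1/q}\big). \tag{4.8}$$

Let $K_j<k\le K_{j+1}$. Then $f(x^k)-f(\bar x)\le E_j$. By (4.1), we have $j\le\log_2k$ and $\alpha_j^{n-1}\le C(\log k)^{3n-1}/k$. Substituting this into (4.8) completes the proof. ∎

**Corollary 4.3.** *If $f$ is locally Lipschitz and definable in an o-minimal structure, then either $\|x^k\|\to\infty$, or $\{x^k\}$ has finite length and converges to a stationary point.*

**Proof.** Unless $\|x^k\|\to\infty$, there is an accumulation point, and $f$ has the KL property there. ∎

## 5 Convergence Rates for Functions with Hölder Gradients

We now show that the same algorithm exploits smoothness near the limit when it is present.

**Theorem 5.1.** *In the setting of Theorem 4.2(iii), suppose that $f$ is $\mathcal C^1$ with a $p$-Hölder gradient on a neighborhood of $\bar x$. Put $s:=q(1+p)/p$.*

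**(i)** *If $s\le1$, then $\{x^k\}$, $\{f(x^k)\}$, and $\{\nabla f(x^k)\}$ converge linearly to $\bar x$, $f(\bar x)$, and $0$, respectively.*

**(ii)** *If $s>1$, then*

$$f(x^k)-f(\bar x)=\mathcal O\big(k^{-\frac1{s-1}}\big),\quad\|x^k-\bar x\|=\mathcal O\big(k^{-\frac{1-q}{s-1}}\big),\quad\|\nabla f(x^k)\|=\mathcal O\big(k^{-\frac{p(1-q)}{s-1}}\big).$$

**Proof.** Let $H$ be the Hölder constant, and put

$$\Delta_k:=f(x^k)-f(\bar x),\qquad\Delta_k':=f(u^k)-f(\bar x),\qquad r_k:=\sqrt nH\theta^{pk}.$$

Then $0\le\Delta_{k+1}\le\Delta_k'\le\Delta_k$. We know that $x^k\to\bar x$ and $\nabla f(\bar x)=0$. Lemma 3.1(i) gives $\|g^k-\nabla f(x^k)\|\le r_k$ for large $k$. Thus $g^k\to0$, and the trial segments eventually lie in the neighborhood where $\nabla f$ is Hölder.

**Claim 1.** *For all large $k$,*

$$\|x^k-\bar x\|\le\sum_{i\ge k}\big(\|u^i-x^i\|+\|x^{i+1}-u^i\|\big)\le C\big(\Delta_k^{1-q}+\theta^{pk}\big). \tag{5.1}$$

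Suppose that $u^k\ne x^k$, so that $\Delta_k>0$. If $\|g^k\|<r_k$, then $\|u^k-x^k\|\le\bar\tau r_k$. Otherwise $2\|g^k\|\ge\|\nabla f(x^k)\|\ge\psi(\Delta_k)$, and (2.2) gives

$$\|u^k-x^k\|\le\frac{\Delta_k-\Delta_k'}{\beta\|g^k\|}\le\frac2\beta\big(\varphi(\Delta_k)-\varphi(\Delta_k')\big).$$

Suppose next that $x^{k+1}\ne u^k$. Then $k=K_j$ for some $j$, and $0<\Delta_k'\le E_{j-1}$. By (4.8), $\psi(\Delta_k')\le C\alpha_j$. Hence

$$\|x^{k+1}-u^k\|\le\frac{\Delta_k'-\Delta_{k+1}}{\alpha_j}\le C\big(\varphi(\Delta_k')-\varphi(\Delta_{k+1})\big).$$

Summing these estimates proves (5.1).

**Claim 2.** *The second test in (4.2) holds for all large $k$.*

Apply (5.1) at the first index of epoch $j$, which is at least $j$, and use (4.8). Throughout this epoch, both $\ell$ and $\|x^k-\bar x\|$ are at most

$$d_j:=C\big(2^{-j(1-q)/q}+\theta^{pj}\big).$$

It follows that $\ell+t_k\|g^k\|\le d_j+\bar\tau(Hd_j^p+r_j)$. The right-hand side decays geometrically in $j$, so it is eventually smaller than $b/j^2$.

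**Claim 3.** *If $\Delta_K\ge\varepsilon$ with $\varepsilon\in(0,1/2)$, then $K\le C\log(1/\varepsilon)$ when $s\le1$, and $K\le C\varepsilon^{1-s}$ when $s>1$.*

Choose $k_0$ so that $\Delta_{k_0}\le1$ and all the preceding statements hold for $k\ge k_0$. Let $k_1\ge k_0$ be the first index with $r_{k_1}\le M\varepsilon^q/3$. Then $k_1=\mathcal O(\log(1/\varepsilon))$, and we may assume that $K>2k_1$.

For $k_1\le k\le K$, the KL inequality gives $\|g^k\|\ge\frac23M\Delta_k^q\ge2r_k$. By Lemma 3.1(ii) and Claim 2, iteration $k$ is successful whenever

$$t_k\le\hat t_k:=c_0\Delta_k^{q(1-p)/p},$$

where $c_0\in(0,\bar\tau]$ is independent of $k$ and $\varepsilon$.

We have $t_{k_1}\ge2^{1-k_1}\bar\tau$, and the stepsize doubles as long as $t_k<\hat t_k/2$. Thus $t_k\ge\hat t_k/2$ for some $k\in[k_1,2k_1]$. This inequality persists up to $K$, because $\hat t_k$ is nonincreasing and $t_k$ is halved only when $t_k>\hat t_k$. Every successful iteration in $[2k_1,K)$ therefore satisfies

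$$\Delta_{k+1}\le\Delta_k-\beta t_k\|g^k\|^2\le\Delta_k-c\Delta_k^s.$$

At most $1+C2^{i(s-1)}$ of these iterations have $\Delta_k\in(2^{-i-1},2^{-i}]$. Summing over $0\le i\le\log_2(1/\varepsilon)$, we see that their total number $S$ obeys the bound in the claim. The number $F$ of unsuccessful iterations in $[2k_1,K)$ satisfies

$$2^{S-F}\bar\tau\ge t_K\ge\tfrac12c_0\varepsilon^{q(1-p)/p},$$

so $F\le S+\mathcal O(\log(1/\varepsilon))$. The claim follows from $K=2k_1+S+F$.

Taking $\varepsilon=\Delta_K$ whenever $\Delta_K\in(0,1/2)$ gives the rates for the values. The other rates follow from (5.1) and $\|\nabla f(x^k)\|\le H\|x^k-\bar x\|^p$. ∎

**Remark 5.2.** For $p=1$ we have $s=2q$. The rates for the iterates and gradients are then those of [10, Theorem 4.3], although smoothness is required only near $\bar x$. For $q>1/2$, the bound $\mathcal O(k^{-(2-2q)/(2q-1)})$ on the values in [10] improves to $\mathcal O(k^{-1/(2q-1)})$, which is the rate known for first-order descent methods [8]. By Theorem 4.2(ii), all our rates also hold with the number of evaluations in place of $k$.

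## 6 Optimality of the Convergence Rate for $\mathcal C^1$ Functions

The examples in this section and the next use a $\mathcal C^1$ function without stationary points whose negative values, away from the origin, lie in a narrow cone.

Let $d\ge2$, let $v\in\mathbb R^d$ be a unit vector, and let $\vartheta(z)\in[0,\pi]$ be the angle between $z\ne0$ and $v$. For $\bar\kappa\ge1$, define

$$w(z):=-\|z\|\cos\big(\min\{\bar\kappa\vartheta(z),\pi\}\big),\qquad w(0):=0. \tag{6.1}$$

Note that $w(z)=\|z\|$ when $\vartheta(z)\ge\pi/\bar\kappa$.

**Lemma 6.1.** *There is a $\mathcal C^1$ function $W:\mathbb R^d\to\mathbb R$ such that $W(z)=w(z)$ for $\|z\|\ge1$ and*

$$|W(z)|\le\|z\|,\qquad\tfrac12\le\|\nabla W(z)\|\le2\bar\kappa\qquad\text{for all }z.$$

*If $d=2$, then $\nabla W$ is locally Lipschitz.*

**Proof.** Since $\int_0^1dr/r=\infty$, there is a smooth nondecreasing function $\kappa:(0,\infty)\to[1,\bar\kappa]$ that equals $1$ near $0$, equals $\bar\kappa$ on $[1,\infty)$, and satisfies $r\kappa'(r)\le1/(2\pi)$. With $r=\|z\|$, put

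$$\zeta:=\min\{\kappa(r)\vartheta(z),\pi\},\qquad W(z):=-r\cos\zeta,\qquad W(0):=0.$$

Near the origin, $W(z)=-\langle v,z\rangle$. Off the line $\mathbb Rv$, we have

$$\nabla W=\big(-\cos\zeta+r\kappa'(r)\vartheta\sin\zeta\big)e_r+\kappa(r)\sin\zeta\;e_\vartheta,$$

where $e_r$ and $e_\vartheta$ are the radial and angular unit vectors. As $z$ tends to a nonzero point of $\mathbb Rv$, the angle $\zeta$ tends to $0$ or to $\pi$. Thus $\nabla W$ extends continuously to this line, and $W$ is $\mathcal C^1$.

The vector $(-\cos\zeta,\kappa\sin\zeta)$ has norm in $[1,\bar\kappa]$, and the remaining term has norm at most $1/2$. This proves the gradient bounds. For $d=2$, the displayed expression is locally Lipschitz on each closed half-plane bounded by $\mathbb Rv$, which gives the last assertion. ∎

Let $\mathcal F_{q,\Lambda}$ be the class of $\Lambda$-Lipschitz functions $f:\mathbb R^n\to[0,\infty)$ such that

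$$f(0)\le1\quad\text{and}\quad|\partial f|(x)\ge\tfrac12\min\{f(x),1\}^q\ \text{ for all }x.$$

**Theorem 6.2.** *For each $q\in(0,1)$ there is $\Lambda_q>0$ such that the following hold whenever $n\ge2$ and $\Lambda\ge\Lambda_q$.*

**(i)** *Algorithm 2 with $x^1=0$ finds a point with $f\le\varepsilon$ after $\mathcal O\big(\varepsilon^{-q(n-1)}(\log(1/\varepsilon))^{3n-1}\big)$ evaluations, uniformly over $f\in\mathcal F_{q,\Lambda}$.*

**(ii)** *There is $c=c(n,q)>0$ with the following property. For every $N\ge1$ and every deterministic or randomized algorithm using function values, there is a $\mathcal C^1$ function $f\in\mathcal F_{q,\Lambda}$ with $\min f=0$ such that, with probability at least $1/2$,*

$$f(x)\ge cN^{-\frac1{q(n-1)}}\quad\text{at each of the first }N\text{ query points }x.$$

**Proof.** (i) For $j>\max\{\Lambda+1,2\}$, Proposition 3.2(ii) gives $f(a^j)\le(4\alpha_j)^{1/q}+\Lambda\rho_j$. Since also $f(a^j)\le1$, we obtain $f(a^j)\le C2^{-j/q}$ for all $j\ge0$, uniformly in $f$. The number of calls in epoch $j+1$ is at most $1+2f(a^j)/(R\alpha_{j+1})$, which is uniformly bounded. Hence $a^j$ is reached after $\mathcal O(K_j)$ evaluations. Take the least $j$ with $C2^{-j/q}\le\varepsilon$ and apply (4.1).

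(ii) Put $m:=1/(1-q)>1$. Define $\chi(t):=t_+^m$ for $t\le1$ and $\chi(t):=1+m(t-1)$ for $t\ge1$. Then $\chi$ is $\mathcal C^1$ and $\chi'=m\min\{\chi,1\}^q$. Fix a $\mathcal C^1$ function $D:[1,\infty)\to[0,6]$ such that

$$D(r)=r\text{ on }[1,5],\quad0\le D'\le1\text{ on }[5,6],\quad D'\le0\text{ on }[6,7],\quad D=0\text{ on }[7,\infty).$$

Given $v$, $\bar\kappa$, and $\sigma\in(0,1)$, take $W$ from Lemma 6.1 with $d=n$. Let $A(z):=1+\cos(\min\{\bar\kappa\vartheta(z),\pi\})$ and $r=\|z\|$, and set

$$u(z):=\begin{cases}1+\sigma W(z/\sigma)&\text{if }r\le5,\\ 1+r-D(r)A(z)&\text{if }r\ge1.\end{cases}$$

The two formulas agree for $1\le r\le5$, so $u$ is $\mathcal C^1$.

We claim that $\|\nabla u\|\ge1/2$ wherever $u>0$. For $r\le5$ this follows from Lemma 6.1. For $r\ge6$, the radial derivative $1-D'A$ is at least $1$. For $5\le r\le6$ there are three cases.

- If $A\le1/2$, the radial derivative is at least $1/2$.
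- If $1/2\le A\le3/2$, the angular component of $\nabla u$ has norm at least $\frac56\cdot\frac{\sqrt3}2>\frac12$.
- If $A\ge3/2$, then $u\le7-15/2<0$.

In addition, $u\le8$ and $\|\nabla u\|\le C\bar\kappa$ for $r\le7$, with an absolute constant $C$, while $\|\nabla u\|=1$ for $r\ge7$.

Let $\lambda:=\bar\kappa^{-1/(m-1)}\le1$ and $f(x):=\chi(\lambda u(x/\lambda))$. This function is $\mathcal C^1$ and nonnegative, with $f(0)=\lambda^m\le1$ and $f(\lambda v)=0$. Its gradient satisfies

$$\tfrac12\min\{f,1\}^q\le\|\nabla f\|\le\max\{m,\ m(8\lambda)^{m-1}C\bar\kappa\}=\max\{m,\ 8^{m-1}mC\}=:\Lambda_q.$$

Thus $f\in\mathcal F_{q,\Lambda}$. Consider also the function

$$f_0(x):=\chi(\lambda+\|x\|)\ge\lambda^m=\bar\kappa^{-1/q},$$

which depends on neither $v$ nor $\sigma$. We have $f=f_0$ at the origin and at every $x$ with $\|x\|\ge\sigma\lambda$ and $\vartheta(x)\ge\pi/\bar\kappa$.

A spherical cap of angular radius $\pi/\bar\kappa$ has normalized measure at most $C_n\bar\kappa^{1-n}$, for some $C_n\ge1$. Choose $\bar\kappa:=(4C_nN)^{1/(n-1)}$ and consider the first $N$ queries of the algorithm on $f_0$. For sufficiently small $\sigma$, the probability that some query satisfies $0<\|x\|<\sigma\lambda$ is at most $1/4$. Averaging over the unit sphere, we find $v$ for which the probability that some nonzero query satisfies $\vartheta(x)<\pi/\bar\kappa$ is at most $1/4$.

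Outside these two events, the runs on $f$ and on $f_0$ with the same random seed coincide for $N$ queries. All the observed values are then at least $\bar\kappa^{-1/q}$, which proves (ii). ∎

## 7 The Backtracking Method without Lipschitz Gradients

It remains to see how far one can go without changing the method of [10]. We recall DFB with finite differences. Its parameters are $\delta_1,C_1,\bar\tau>0$, $\theta,\gamma\in(0,1)$, $\mu>2$, $\beta\in(0,1/2)$, $t_1^{\min}\in(0,\bar\tau)$, a factor $\eta_0>1$, and positive numbers $\nu_k\downarrow0$.

> **Algorithm 3 (DFB, [10, Algorithm 2]).**
>
> **Step 1.** Let $\delta_{k+1}$ be the largest $\delta\in\{\delta_k,\theta\delta_k,\dots\}$ with $\|\mathcal G(x^k,\min\{\delta,\nu_k\})\|>\mu C_k\delta$. Set $g^k:=\mathcal G(x^k,\min\{\delta_{k+1},\nu_k\})$.
>
> **Step 2.** Let $\tau_k$ be the largest $t\in\{\bar\tau,\gamma\bar\tau,\dots\}$ with $t\ge t_k^{\min}$ such that (3.1) holds for $x^k$ and $g^k$, and keep $C_k$ and $t_k^{\min}$ unchanged. If there is no such $t$, set $\tau_k:=0$, $C_{k+1}:=\eta_0C_k$, and $t_{k+1}^{\min}:=\gamma t_k^{\min}$.
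>
> **Step 3.** Set $x^{k+1}:=x^k-\tau_kg^k$.

For $f\in\mathcal C^1$, Lemma 3.1(i) shows that Step 1 is well defined when $\nabla f(x^k)\ne0$.

**Theorem 7.1.** *Let $f$ be $\mathcal C^1$, and let $\{x^k\}$ be generated by Algorithm 3 with $\nabla f(x^k)\ne0$ for all $k$. Suppose that $f$ has the KL property at an accumulation point $\bar x$ and that $\nabla f$ is $p$-Hölder around $\bar x$. Then $\{x^k\}$ has finite length, $x^k\to\bar x$, and $\nabla f(\bar x)=0$ in each of the following cases:*

**(a)** *$p=1$;*

**(b)** *$f$ has KL exponent $q<p$ at $\bar x$;*

**(c)** *$\sum_k\nu_k^p<\infty$.*

**Proof.** With $\Delta_k:=f(x^k)-f(\bar x)$, Step 2 gives

$$\|x^{k+1}-x^k\|\le\frac{\Delta_k-\Delta_{k+1}}{\beta\|g^k\|}. \tag{7.1}$$

Let $k$ be large and $x^k$ close to $\bar x$. We may assume that $\Delta_k>0$, since otherwise the step is zero. Lemma 3.1(i) gives

$$\|g^k-\nabla f(x^k)\|\le\sqrt nH\min\{\delta_{k+1},\nu_k\}^p.$$

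In particular, these vectors $g^k$ are bounded. Since $\delta_{k+1}<\|g^k\|/(\mu C_1)$, it follows that $\psi(\Delta_k)\le\|\nabla f(x^k)\|\le C\|g^k\|^p$. In cases (a) and (b), the function $\psi^{1/p}$ has an integrable reciprocal. Hence (7.1), together with (2.2) for $\psi^{1/p}$, verifies the hypothesis of Lemma 2.2.

In case (c), either $\|g^k\|\ge\sqrt nH\nu_k^p$, which implies $\psi(\Delta_k)\le2\|g^k\|$, or the step has length at most $\bar\tau\sqrt nH\nu_k^p$. Lemma 2.2 applies again. Thus in all cases the sequence has finite length and converges to $\bar x$.

Suppose that $\nabla f(\bar x)\ne0$. Since $g^k\to\nabla f(\bar x)$, Lemma 3.1(ii) provides $\bar t>0$ such that (3.1) holds for all $t\in(0,\bar t]$ and all large $k$. Then $t_k^{\min}$ is reduced only finitely often, so $\tau_k$ is eventually bounded away from zero. This contradicts $x^{k+1}-x^k\to0$. ∎

Case (a) removes the boundedness assumption from [10, Theorem 5.5(i)]. The next theorem shows that the inequality in (b) is sharp for every $p<1$. It also shows that no choice of parameters makes DFB converge on all $\mathcal C^1$ functions with the KL property.

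**Theorem 7.2.** *Fix $q\in(0,1)$, either type of finite difference, and any parameters of Algorithm 3. There are a $\mathcal C^1$ function $f:\mathbb R^4\to[0,\infty)$ with*

$$\|\nabla f(x)\|\ge\tfrac12f(x)^q\quad\text{for all }x\in\mathbb R^4$$

*and an initial point such that the iterates are bounded, are nonstationary, and accumulate at every point of a circle on which $f=0$. If $\inf_kk\nu_k>0$, then $f$ can be chosen with a locally $q$-Hölder gradient.*

**Proof.** We first construct a planar function on which DFB spirals. We then add two variables that enforce the KL inequality but are not detected by the finite differences.

Let $(r,\omega)$ be polar coordinates in $\mathbb R^2$. For $r>1$, put

$$s:=\frac1{r-1},\qquad\xi:=s-\omega,\qquad h:=\lambda\exp(-s+2\sin\xi),$$

where $\lambda>0$, and let $h:=0$ for $r\le1$. Every positive power of $h$ is $\mathcal C^\infty$, and $\nabla h$ is globally Lipschitz with a constant $L$ proportional to $\lambda$. For $r>1$,

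$$\nabla h=h\Big((1-2\cos\xi)s^2e_r-\frac{2\cos\xi}{r}e_\omega\Big),\qquad\nabla\xi=-s^2e_r-\frac1re_\omega. \tag{7.2}$$

Considering the cases $\cos\xi\ge1/4$ and $\cos\xi<1/4$, we get $h/4\le\|\nabla h\|\le4s^2h$ for $s\ge10$. Choose $\lambda$ so small that

$$\sqrt2L\le C_1,\qquad L\bar\tau\le\tfrac12-\beta,\qquad2\bar\tau\|\nabla h\|\le10^{-2}s^{-2}\ \text{ whenever }s\ge10.$$

Run DFB on $h$ from a point with $s=14$. Denote the iterates by $y^k$, and the corresponding values of $h,s,\omega,\xi$ by $h_k,s_k,\omega_k,\xi_k$.

**Claim 1.** *We have $s_k\ge10$ and $0<h_{k+1}<h_k=\mathcal O(1/k)$. Every point of the unit circle is an accumulation point of $\{y^k\}$.*

Assume inductively that $s_k\ge10$ and $C_k=C_1$. Lemma 3.1 gives

$$\|g^k-\nabla h(y^k)\|\le C_1\delta_{k+1}\le\|g^k\|/2,$$

and hence $\tau_k=\bar\tau$ and $C_{k+1}=C_1$. It also follows that $h_k/6\le\|g^k\|\le2\|\nabla h(y^k)\|$. The step has length at most $10^{-2}s_k^{-2}$. Therefore the segment $[y^k,y^{k+1}]$ lies in $\{r>1\}$, and along it $s$ changes by less than $0.02$ and $\omega$ by at most $10^{-4}$. Moreover,

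$$h_{k+1}\le h_k-\beta\bar\tau h_k^2/36.$$

In particular $h_{k+1}\le h_1$, which implies $s_{k+1}\ge s_1-4=10$ and closes the induction. The same recursion gives $h_k=\mathcal O(1/k)$, so $s_k\to\infty$.

Choose $\omega$ continuously along the polygonal path, with $\xi_1\le0$. We show that $\xi_k\le0$ for all $k$. If $\xi_k<-0.1$, then $\xi_{k+1}<0$ by the bounds above. Suppose that $-0.1\le\xi_k\le0$. By (7.2), the vector $\nabla h(y^k)$ and all values of $\nabla\xi$ on the segment make angles of less than $2^\circ$ with $-e_r(y^k)$. The angle between $g^k$ and $\nabla h(y^k)$ is at most $30^\circ$. Thus $\langle\nabla\xi,g^k\rangle>0$ on the segment, and $\xi_{k+1}<\xi_k$.

Consequently, $\omega_k\ge s_k\to\infty$. Since $\omega_{k+1}-\omega_k\to0$ and $\|y^k\|\to1$, the claim follows.

Let $\sigma_k:=\min\{\delta_{k+1},\nu_k\}$ be the smallest difference interval used at iteration $k$.

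**Claim 2.** *There is a $\mathcal C^1$ function $\Gamma$ on $[0,\infty)$ with $\Gamma(0)=0$, $\Gamma>0$ on $(0,\infty)$, and $\Gamma(h_k)\le\sigma_k$ for all $k$. If $\inf_kk\nu_k>0$, it can be chosen linear.*

The numbers $\sigma_k$ are positive, nonincreasing, and tend to zero. Take a continuous nondecreasing function on $[0,\infty)$ with value $\sigma_k/h_1$ at each $h_k$, and let $\Gamma$ be its primitive vanishing at $0$.

For the second assertion, observe that Step 1 rejects a number $\delta$ only if $h_k/4\le\|\nabla h(y^k)\|\le(\mu+1)C_1\delta$. Since $h_k$ decreases, induction gives $\delta_{k+1}\ge ch_k$. If $\inf_kk\nu_k>0$, then also $\nu_k\ge ch_k$ by Claim 1. We can then take $\Gamma(t)=ct$.

Now apply Lemma 6.1 with $d=2$ and $v=(1,1)/\sqrt2$. Take $\bar\kappa=2$ for forward differences and $\bar\kappa=4$ for central differences. Put $m:=1/(1-q)$ and $\varepsilon(y):=\Gamma(h(y))$. For $(y,z)\in\mathbb R^2\times\mathbb R^2$, define

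$$V(y,z):=h(y)^{1/m}+\varepsilon(y)W\big(z/\varepsilon(y)\big),\qquad f:=V_+^m,$$

where the second term of $V$ means $w(z)$ if $\varepsilon(y)=0$. This term equals $w(z)$ whenever $\|z\|\ge\varepsilon(y)$.

**Claim 3.** *The function $f$ is $\mathcal C^1$ and satisfies $\|\nabla f\|\ge\frac12f^q$. DFB applied to $f$ from $(y^1,0)$ generates the points $(y^k,0)$.*

The function $V$ is $\mathcal C^1$ outside $Z:=\{(y,0):\|y\|\le1\}$. Where $\varepsilon(y)>0$, we have

$$\nabla_zV=\nabla W(z/\varepsilon),\qquad\nabla_yV=\nabla(h^{1/m})+B(z/\varepsilon)\nabla\varepsilon, \tag{7.3}$$

with $B(z):=W(z)-\langle\nabla W(z),z\rangle$. The function $B$ is locally Lipschitz and vanishes for $\|z\|\ge1$ by Euler's identity. Thus $\nabla V$ is bounded on bounded subsets of $\mathbb R^4\setminus Z$. Also $|V|\le h^{1/m}+\|z\|$, so $V$ is continuous and vanishes on $Z$. It follows that $V$ is locally Lipschitz. Since $m>1$, the function $f$ is $\mathcal C^1$, with $\nabla f=0$ on $Z$. Outside $Z$,

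$$\|\nabla f\|\ge mV_+^{m-1}\|\nabla_zV\|\ge\tfrac12f^q.$$

We have $f(y,0)=h(y)$. Every interval $\delta$ tried at iteration $k$ of the planar run satisfies $\delta\ge\sigma_k\ge\varepsilon(y^k)$. By (6.1), we have $w(\delta e_i)=0$ if $\bar\kappa=2$, and $w(\delta e_i)=w(-\delta e_i)=\delta$ if $\bar\kappa=4$. In either case, the two $z$-components of the finite difference at $(y^k,0)$ vanish. By induction, the run on $f$ reproduces the run on $h$. Its iterates are nonstationary because $f(y^k,0)>0$.

**Claim 4.** *If $\Gamma$ is linear, then $\nabla f$ is locally $q$-Hölder.*

Work in a fixed ball, on which $\varrho(y,z):=\varepsilon(y)+\|z\|$ is bounded and Lipschitz. Outside $Z$, the local Lipschitz constant of $\nabla V$ is at most $C/\varrho$. This follows from (7.3) where $\|z\|<2\varepsilon(y)$, and from the homogeneity of $w$ where $\|z\|>\varepsilon(y)$. Since $\nabla V$ is also bounded, we obtain for $x,x'\notin Z$ that

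$$\|\nabla V(x)-\nabla V(x')\|\le C\min\Big\{1,\frac{\|x-x'\|}{\varrho(x)}\Big\}\le C\frac{\|x-x'\|^q}{\varrho(x)^q}.$$

Linearity of $\Gamma$ gives $V_+\le C\varrho^{1/m}$, and hence $V_+^{m-1}\le C\varrho^q$. Furthermore, $V_+^{m-1}$ is Hölder with exponent $\min\{1,m-1\}\ge q$. Applying these estimates to $\nabla f=mV_+^{m-1}\nabla V$ yields $\|\nabla f(x)-\nabla f(x')\|\le C\|x-x'\|^q$. This inequality extends to $Z$ by continuity, and the proof is complete. ∎

For $q=1/2$, the function in Theorem 7.2 satisfies the Polyak–Łojasiewicz inequality on the whole space.

## 8 Concluding Remarks

Convergence under the KL property can be achieved from function values alone for all locally Lipschitz functions. A single method has the optimal worst-case exponent on this class and retains the rates of [10] when the gradient is Lipschitz near the limit. Theorem 7.2 shows that DFB itself does not admit this extension.

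The results are theoretical and assume exact function values. The difference intervals of DFT decrease geometrically, and its epochs are at least exponentially long in $n$. The exponents in Theorem 5.1 do not depend on $n$, but the constants and the index from which the estimates apply may do so. Theorem 6.2(ii) is a worst-case statement in which the function depends on $N$. We do not know whether the logarithmic factors can be removed, or how much evaluation noise is compatible with finite length.
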